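\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A telescoping product shows that Gaussian elimination\\ corrects pivoting mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination (GE) is widely used to build low rank approximations, often with pivots that are large but not the largest available. In 2016, Townsend bounded the resulting growth of the entries and found that the effect of a poor pivot fades as the elimination continues. His proof, like Wilkinson's for exact complete pivoting, combines a system of determinant inequalities using specially chosen weights. We give a short, self-contained proof that instead follows a single number, the geometric mean of the pivots still to come. Hadamard's inequality limits its increase in one step, and the increases telescope. We obtain Townsend's bound with its stated constant, and with smaller exponents on every mistake before the last.
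\end{abstract}

\section{Introduction}
Gaussian elimination (GE) solves a linear system when it is run to completion, and produces a low rank approximation when it is stopped early~\cite{Bebendorf,TT}. Starting from a nonzero real or complex $m\times n$ matrix $A^{(0)}=A$, step $r$ picks a nonzero entry of $A^{(r-1)}$, the \emph{pivot}, in some position $(i_r,j_r)$ and forms
\begin{equation}\label{eq:step}
A^{(r)}_{ij}=A^{(r-1)}_{ij}-A^{(r-1)}_{i,j_r}\,A^{(r-1)}_{i_r,j}\Big/A^{(r-1)}_{i_r,j_r}.
\end{equation}
This makes row $i_r$ and column $j_r$ zero, and they stay zero afterwards. After $k$ steps, $A-A^{(k)}$ is a rank $k$ approximation to $A$.

Complete pivoting always picks an entry of largest absolute value. Finding one is expensive, so practical codes settle for a reasonably large entry. Townsend~\cite{Townsend} calls such a choice a \emph{pivoting mistake}. His main theorem bounds the entries of $A^{(k)}$ in such a way that the penalty for an intermediate mistake decreases with the number of steps that follow it.

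Here we give a simpler proof of that theorem. Treat the largest entry of $A^{(k)}$ as one more pivot, and watch the geometric mean of the pivots that have not yet been used. By Hadamard's inequality, the current pivot cannot lie far below this mean unless it is a severe mistake. Removing it therefore raises the mean only a little, and the effect is smaller when more pivots remain. At the end, the mean is the entry that we want to bound.

\section{Growth factors and pivot quality}
We work in exact arithmetic, logarithms are natural, and $M_r=\max_{i,j}|A^{(r)}_{ij}|$. The following terms are from~\cite{Townsend}.

\begin{definition}
The \emph{intermediate growth factor} after $k$ steps and the \emph{quality} of the $r$th pivot are, respectively,
\[
\rho_k(A)=M_k/M_0,\qquad \beta_r=\bigl|A^{(r-1)}_{i_r,j_r}\bigr|\big/M_{r-1}\in(0,1].
\]
\end{definition}

For an $n\times n$ matrix and no mistakes, Wilkinson~\cite{Wilkinson} bounded the growth by
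\begin{equation}\label{eq:wilkinson}
\bigl(n\cdot 2\cdot 3^{1/2}\cdots n^{1/(n-1)}\bigr)^{1/2}\le 2\sqrt n\,n^{\frac14\log n}.
\end{equation}
Townsend extended Wilkinson's argument to arbitrary qualities, and Melgaard and Gu~\cite{MG} proved a bound of the same type for randomized pivoting. Bisain, Edelman, and Urschel~\cite{BEU} recast the argument as a linear program and, by adding further constraints, lowered the coefficient $\frac14$ to $0.2079$ for exact complete pivoting. Shah and Urschel~\cite{SU} have shown that the worst-case growth really is quasi-polynomial.

We use the same two classical facts as Wilkinson. Let $B$ be a $d\times d$ matrix. If a GE step with pivot $B_{11}$ leaves the trailing $(d-1)\times(d-1)$ block $B'$, then
\begin{equation}\label{eq:schur}
\det B=B_{11}\det B'.
\end{equation}
Also, Hadamard's inequality says that $|\det B|$ is at most the product of the Euclidean lengths of the columns of $B$, so
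\begin{equation}\label{eq:hadamard}
|\det B|^{1/d}\le\sqrt d\,\max_{i,j}|B_{ij}|.
\end{equation}

The other devices below also have precedents. Bordering the pivot submatrix by the row and column of a residual entry is standard in cross approximation~\cite{GT}. Averages of the logarithms of the pivots occur in~\cite{BEU}, and Gilles~\cite{Gilles} uses the geometric mean of the first $k$ pivots to bound the smallest of $M_0,\dots,M_{k-1}$. A recursion of the same shape as ours, with Hermite's constant in place of~\eqref{eq:hadamard}, underlies Schnorr's bound for Korkine--Zolotarev reduced lattice bases~\cite{Schnorr}.

\section{Complete pivoting with mistakes and a telescoping product}
Inequality~\eqref{eq:townsend} below is Theorem~3.1 of~\cite{Townsend}. The proof reaches the sharper form~\eqref{eq:sharp} first. Empty products are equal to $1$.

\begin{theorem}\label{thm:main}
If $k\ge1$ steps of GE are applied to a nonzero $m\times n$ matrix $A$, with pivots of qualities $\beta_1,\dots,\beta_k\in(0,1]$, then
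\begin{align}
\rho_k(A)&\le\sqrt{e(1+\beta_k)}\,\Biggl(\prod_{r=1}^{k}\beta_r^{\frac1{k+1-r}}\Biggr)^{-1}\sqrt k\,k^{\frac14\log k}\label{eq:sharp}\\
&\le 2(\beta_k+\beta_k^{-1})\Biggl(\beta_1^2\prod_{r=2}^{k-1}\beta_r^{\frac1{k-r}}\Biggr)^{-1}\sqrt k\,k^{\frac14\log k}.\label{eq:townsend}
\end{align}
\end{theorem}

\begin{proof}
We may assume that $M_k>0$. Let $(i_{k+1},j_{k+1})$ be the position of an entry of $A^{(k)}$ of absolute value $M_k$; it lies outside the pivot rows and columns. For $0\le s\le k$, let $B_s$ be the $(s+1)\times(s+1)$ submatrix of $A^{(k-s)}$ with rows $i_{k+1-s},\dots,i_{k+1}$ and columns $j_{k+1-s},\dots,j_{k+1}$, and put
\[
g_s=|\det B_s|^{1/(s+1)}.
\]
Then $g_0=M_k$, and $g_s\le\sqrt{s+1}\,M_{k-s}$ by~\eqref{eq:hadamard}.

For $s\ge1$, formula~\eqref{eq:step} shows that a GE step on the top left entry of $B_s$ leaves $B_{s-1}$. Thus~\eqref{eq:schur} gives $g_s^{s+1}=\beta_{k+1-s}M_{k-s}\,g_{s-1}^{s}$. Hence every $g_s$ is positive, and
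\begin{equation}\label{eq:key}
\left(\frac{g_{s-1}}{g_s}\right)^{s}=\frac{g_s}{\beta_{k+1-s}M_{k-s}}\le\frac{\sqrt{s+1}}{\beta_{k+1-s}}.
\end{equation}
For $s=1$ we may replace $\sqrt2$ by $\sqrt{1+\beta_k}$, because expanding the $2\times2$ determinant gives $g_1^2\le(\beta_k+1)M_{k-1}^2$. Multiplying the ratios, we get
\begin{equation}\label{eq:product}
\rho_k(A)=\frac{g_k}{M_0}\prod_{s=1}^k\frac{g_{s-1}}{g_s}
\le\Biggl((1+\beta_k)(k+1)\prod_{s=2}^k(s+1)^{1/s}\Biggr)^{1/2}\prod_{s=1}^k\beta_{k+1-s}^{-1/s}.
\end{equation}

It remains to put this in closed form. For $x>0$, the function $\log(x+1)/x$ is decreasing and $\log(x+1)\le\log x+1/x$. Therefore
\[
\log(k+1)+\sum_{s=2}^k\frac{\log(s+1)}{s}
\le\log k+\frac1k+\int_1^k\Bigl(\frac{\log x}{x}+\frac1{x^2}\Bigr)dx
=1+\log k+\tfrac12\log^2k,
\]
which turns~\eqref{eq:product} into~\eqref{eq:sharp}. Finally, \eqref{eq:townsend} follows by comparing the exponents of the numbers $\beta_r\le1$ and using $e(1+\beta_k)\le3+3\beta_k\le4+8\beta_k^2\le4(1+\beta_k^2)^2$.
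\end{proof}

The correction of mistakes can be read from~\eqref{eq:key}. A pivot that is too small by a factor $\beta$ inflates the product of the $s$ pivots after it by $\beta^{-1}$, and so inflates their geometric mean by only $\beta^{-1/s}$. The first pivot is no exception: it costs $\beta_1^{-1/k}$ in~\eqref{eq:sharp}, compared with $\beta_1^{-2}$ in~\eqref{eq:townsend}.

For comparison, the argument of~\cite{Townsend,Wilkinson} starts from a coupled system of inequalities in the logarithms of all the pivots. It weights them by $1/((k-r)(k-r-1))$, adds a differently weighted equation for the full determinant, collapses the resulting double sum with a partial fraction identity, and then eliminates the determinant. The single line~\eqref{eq:key} replaces these steps. It also explains the weights, since the logarithm of its $s$th root is the logarithmic form of Hadamard's bound on $|\det B_s|$, divided by $s(s+1)$. The estimate~\eqref{eq:wilkinson}, which~\cite{Townsend} quotes from the literature to finish the proof, is not needed.

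As in~\cite{Townsend}, the result extends to bounded infinite matrices and bounded functions of two variables. Define $M_r$ as a supremum, and let $(i_{k+1},j_{k+1})$ be the position of any nonzero entry of $A^{(k)}$. The proof then bounds $g_0/M_0$, where $g_0$ is the absolute value of that entry, and one takes the supremum over all entries.

\subsubsection*{Example 1}
If every pivot has quality at least $\beta$, then~\eqref{eq:sharp} gives
\[
\rho_k(A)\le\sqrt{2e}\,\beta^{-H_k}\sqrt k\,k^{\frac14\log k},\qquad H_k=1+\tfrac12+\dots+\tfrac1k.
\]
Since $\beta^{-H_k}\le\beta^{-1}k^{\log(1/\beta)}$, a mistake of fixed size at every step costs only a power of $k$, as observed in~\cite{Townsend}. For $\beta=1$ and $k=n-1$, the bound~\eqref{eq:product} is exactly Wilkinson's product in~\eqref{eq:wilkinson}.

\subsubsection*{Example 2}
Let $0<\beta\le1$, and pivot on the first $k$ diagonal entries of the block diagonal matrix
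\[
A=I_{k-1}\oplus\begin{pmatrix}\beta&1\\1&-1\end{pmatrix}.
\]
Then $\beta_1=\dots=\beta_{k-1}=1$, $\beta_k=\beta$, and $\rho_k(A)=1+\beta^{-1}$. No later step is available to correct the last mistake, and the order $\beta_k^{-1}$ in Theorem~\ref{thm:main} cannot be improved.

\section{The extra row and column handle the last mistake}
The proof in~\cite{Townsend} uses only the $k\times k$ pivot submatrix. It bounds $p_k/p_1$, where $p_r=\beta_rM_{r-1}$, and returns to the growth factor through the inequality $p_k/p_1\ge\beta_k^{-1}\rho_{k-1}(A)$. There is a slip at this point. The definitions give
\[
p_k/p_1=\beta_k\,\rho_{k-1}(A)/\beta_1,
\]
so that inequality holds only when $\beta_k^2\ge\beta_1$. In Example~2 with $k\ge2$, it would read $\beta\ge\beta^{-1}$.

One can mend that argument by replacing the $k$th pivot with the largest entry of $A^{(k-1)}$ and then using $M_k\le(1+\beta_k^{-1})M_{k-1}$. This gives the factor $2(1+\beta_k^{-1})$, which is slightly weaker than the stated $2(\beta_k+\beta_k^{-1})$. In the proof above, the extra row and column make $M_k$ itself the last term of the telescoping sequence, so no conversion from pivots to growth factors is required. In particular, Townsend's theorem holds exactly as he stated it.

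\end{document}
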